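# The Asymptotic Optimal Partition by Cramer's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hasfura-Buenaga, Holder, and Stuart proved that the optimal partition of a time-dependent linear program is eventually constant. Their hypotheses are that, for large times, the primal and dual are strictly feasible, the data are continuous, and each minor of a block matrix formed from the data is constant or has no roots. We give a short proof under the same hypotheses. A variable that is positive in some optimal solution is positive in a basic solution of the optimality conditions, and Cramer's rule carries the signs of that solution from one time to another. The argument needs no pseudo inverse, no strictly complementary solution, and no local perturbation analysis.

**Key Words:** Asymptotic Linear Programming, Optimal Partition, Cramer's Rule, Sign Patterns

## 1 Introduction

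When the coefficients of a linear program change with time, its optimal solutions may never settle down, although the list of variables that they use may do so. Such long-run questions go back to Jeroslow [4], who showed how to find a basis that is optimal for all large times when the data are rational functions. Hasfura-Buenaga, Holder, and Stuart [3] studied the whole optimal set for a wider class of data, and their main theorem is the subject of this note.

Consider the primal and dual pair

$$LP(t)\quad \min\{c^T(t)x : A(t)x=b(t),\ x\ge 0\},$$

$$LD(t)\quad \max\{b^T(t)y : A^T(t)y+s=c(t),\ s\ge 0\},$$

where $A(t)$ is a real $m\times n$ matrix of any rank. Write $\mathcal P^*(t)$ for the optimal set of $LP(t)$. By linear programming duality, $x\in\mathcal P^*(t)$ exactly when there are $y$ and $s$ with

$$A(t)x=b(t),\qquad A^T(t)y+s=c(t), \tag{1}$$

$$x\ge 0,\qquad s\ge 0,\qquad x_js_j=0\quad (j=1,\dots,n). \tag{2}$$

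We then call $(x,y,s)$ an *optimal triple* at time $t$. The first hypothesis of [3] is strict feasibility.

**Assumption 1** *For all $t$ from some time $T_1$ on, $LP(t)$ has a feasible point with $x>0$ and $LD(t)$ has a feasible point with $s>0$.*

For such $t$ the set $\mathcal P^*(t)$ is nonempty and closed. It is also bounded, and hence compact: if $(\bar y,\bar s)$ is dual feasible with $\bar s>0$, then $\bar s^Tx=c^T(t)x-b^T(t)\bar y$ is constant on $\mathcal P^*(t)$, while $x\ge 0$.

The *optimal partition* $(B(t)|N(t))$ is given by

$$B(t)=\{i : x_i>0 \text{ for some } x\in\mathcal P^*(t)\},\qquad N(t)=\{1,\dots,n\}\setminus B(t).$$

In [3], $B(t)$ is introduced as the support of $x^*$, where $(x^*,y^*,s^*)$ is an optimal triple that is strictly complementary, that is, $x^*+s^*>0$. The two descriptions agree, since $x_i^*=0$ gives $s_i^*>0$, which forces $x_i=0$ throughout $\mathcal P^*(t)$.

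The second hypothesis concerns minors, by which we mean determinants of square submatrices.

**Assumption 2** *On some interval $[T_2,\infty)$ the functions $A$, $b$, and $c$ are continuous, and each minor of*

$$G(t)=\begin{bmatrix}A(t)&0&b(t)\\ 0&A^T(t)&c(t)\end{bmatrix}$$

*is either constant or nowhere zero.*

Theorem 1 of [3] says that under these assumptions the optimal partition is eventually constant. The proof there attaches a linear system to each of the $2^n$ candidate partitions and shows that the ranks of these systems stabilize. It then invokes the continuity theorem for Moore-Penrose inverses in order to perturb a strictly complementary solution. This makes the partition locally constant, and a final topological argument makes it constant. Cayton et al. [2] later treated multiple objectives by way of asymptotically sign-solvable systems, so the use of sign patterns in this subject is not new. (We know [2] only from its abstract, and our comparison of proofs is with [3].) Pseudo inverses are also the tool in the more recent study of partition invariancy by Mehanfar and Ghaffari-Hadigheh [5].

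Our proof compares two times directly and treats one index of $B(t)$ at a time. A single index can be witnessed by a basic solution, whose nonzero components are quotients of minors, so nothing has to be perturbed.

The ingredients are classical. Following a basic solution through time is Jeroslow's idea. Stacking the primal and dual equations, and reading ranks from minors, are both done in [3]. Shrinking a support until its columns are independent is the textbook way to produce a basic solution; see [6, Section 7], where it is also paired with Cramer's rule. In the background is the fact from oriented matroid theory that the signs of the minors of a matrix determine all sign patterns in its null space [1, Chapter 3]. The theorem can be deduced from that fact, whose usual proof passes through Rockafellar's decomposition into elementary vectors [7, 8]. We use neither result, because one extremal choice takes the place of the decomposition.

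Section 2 contains the proof, and Section 3 has concluding remarks. As for notation, the *support* of a vector is the set of indices of its nonzero components. A set subscript selects components of a vector or columns of a matrix. Signs take the three values $-1$, $0$, and $1$, and $\operatorname{sign}(v)$ is formed componentwise.

## 2 The Asymptotic Optimal Partition

We start with an example that shows what the proof has to keep track of.

**Example 1** *Consider $\min\{g(t)x_2 : x_1+x_2=1,\ x\ge0\}$. The set $B(t)$ is $\{1\}$, $\{1,2\}$, or $\{2\}$ according as $g(t)$ is positive, zero, or negative. Each minor of $G(t)$ is a constant or equals $g(t)$.*

*If $g(t)=\sin^2 t$, the basic solution $(1,0)$ is always optimal, yet the partition changes at every multiple of $\pi$. So it is not enough to follow a single basic solution. If $g(t)=(-1)^{\lfloor t\rfloor}$, every submatrix of $G(t)$ has constant rank, yet the partition alternates. So ranks alone are not enough either. In both cases Assumption 2 fails, and the partition follows the sign of a minor.*

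Collect the variables in one column vector $v=(x,y,s)$, so that $v_i=x_i$ for $i\le n$. Then (1) reads $H(t)v=h(t)$, where

$$H(t)=\begin{bmatrix}A(t)&0&0\\ 0&A^T(t)&I\end{bmatrix}\quad\text{and}\quad h(t)=\begin{pmatrix}b(t)\\ c(t)\end{pmatrix}.$$

Condition (2) does not involve $t$. It depends only on $\operatorname{sign}(v)$, and it remains true if some components of $v$ are replaced by zero.

Two short lemmas precede the theorem. The first is our only use of Assumption 2.

**Lemma 1** *Under Assumption 2, each minor of $[H(t)\,|\,h(t)]$ has constant sign on $[T_2,\infty)$.*

**Proof:** Each minor of $G(t)$ is constant, or is continuous and nowhere zero, so it has constant sign by the intermediate value theorem. The matrix $[H(t)\,|\,h(t)]$ is $G(t)$ with $n$ unit columns inserted. Expanding a minor along whichever of these columns it contains shows that it is a constant or, up to a fixed sign, a fixed minor of $G(t)$. ■

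The second lemma is Cramer's rule for a system that may have redundant rows.

**Lemma 2** *Let $[M\,|\,q]$ and $[M'\,|\,q']$ be matrices of the same size whose corresponding minors have equal signs. If $Mu=q$ and the columns of $M$ are linearly independent, then $M'u'=q'$ for some $u'$ with $\operatorname{sign}(u')=\operatorname{sign}(u)$.*

**Proof:** Let $M$ have $k$ columns. Both $M$ and $[M\,|\,q]$ have rank $k$. Since rank is the largest order of a nonzero minor, so do $M'$ and $[M'\,|\,q']$, and hence $M'u'=q'$ has a solution. Choose $k$ rows on which $M$, and therefore $M'$, is nonsingular. Cramer's rule on these rows gives

$$u_j=(-1)^{k-j}\,\frac{D_j}{D_{k+1}}\qquad\text{and}\qquad u'_j=(-1)^{k-j}\,\frac{D'_j}{D'_{k+1}},$$

where $D_j$ and $D'_j$ are the minors of $[M\,|\,q]$ and $[M'\,|\,q']$ that use these rows and omit column $j$. The two quotients have the same sign. ■

We can now prove the theorem of Hasfura-Buenaga, Holder, and Stuart.

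**Theorem 1** *Under Assumptions 1 and 2, the optimal partition $(B(t)|N(t))$ is the same for all $t\ge T=\max\{T_1,T_2\}$.*

**Proof:** Let $t,t'\ge T$ and $i\in B(t)$. By symmetry it suffices to show that $i\in B(t')$.

On the compact set $\mathcal P^*(t)$ the variable $x_i$ attains a maximum $\alpha>0$. Among the optimal triples $v$ at time $t$ with $v_i=\alpha$, choose one whose support $S$ is as small as possible.

The columns of $H_S(t)$ are linearly independent. Otherwise $H(t)w=0$ for some $w\neq0$ with support in $S$, and we may scale $w$ so that $\max_{j\in S}|w_j/v_j|=1$. Each component of $v\pm w$ is then zero or has the sign of the same component of $v$, so $v+w$ and $v-w$ are both optimal triples at time $t$. Hence $\alpha\pm w_i\le\alpha$, which gives $w_i=0$. Both triples therefore have $i$th component $\alpha$, and by the scaling one of them has smaller support than $v$. This contradicts the choice of $v$.

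By Lemma 1 we may apply Lemma 2 to $[H_S(t)\,|\,h(t)]$ and $[H_S(t')\,|\,h(t')]$, with $u=v_S$. Extending the resulting vector by zeros gives a $v'$ with

$$H(t')v'=h(t')\qquad\text{and}\qquad\operatorname{sign}(v')=\operatorname{sign}(v).$$

The first equality is (1) at time $t'$, and the second gives (2) and $v'_i>0$. Thus $i\in B(t')$. ■

The common partition is the *asymptotic optimal partition* of [3]. Continuity in $t$, and the fact that the times form an interval, entered only in the first sentence of the proof of Lemma 1. The rest of the argument therefore proves the following statement, which allows discrete time and data with jumps.

**Corollary 1** *Let $\mathcal T$ be any set of times at which $LP(t)$ and $LD(t)$ are strictly feasible. If each minor of $G(t)$ has constant sign on $\mathcal T$, then the optimal partition is constant on $\mathcal T$.*

## 3 Conclusions and Directions for Further Research

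Under Assumptions 1 and 2, the optimal partition stabilizes because each index in $B(t)$ has a basic witness, and the signs of that witness are fixed by minors whose signs do not change. Since the hypotheses are those of [3], the applications made there to the center solution and to the Nonsubstitution Theorem can draw on this proof without change.

Two questions are suggested by the argument.

- The proof consults only the minors attached to one witness for each index. It would be useful to identify, from the data, a small family of minors whose signs certify that the partition has stabilized.
- With several objectives the set of efficient solutions need not be convex. We have not examined whether choosing one witness per index also shortens the treatment of the generalized partition in [2].
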